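\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,comma]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Pb}{\bar P_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\hA}{\widehat A}
\newcommand{\hb}{\widehat b}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{\textbf{Exact Asymptotic Size of Density Power Divergence Wald-type Tests under Unequal Variances}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At the 5\% level, Student's $t$-test remains valid when normal observations have arbitrary unequal variances. We ask whether the same is true of its robust counterpart, the Wald-type test based on the minimum density power divergence estimator with tuning parameter $\beta>0$. We find the exact limit of the size of this test over all patterns of variances. The test is asymptotically valid if and only if $8\beta^3+5\beta^2-2\beta-2\geq0$, that is, $\beta\geq0.5729\ldots$. Below this threshold the size has an explicit form, and it tends to one as $\beta\downarrow0$. For a $d$-dimensional mean, the analogous cubic gives the threshold exactly when $d\leq6$, and some $\beta\leq1$ is valid exactly when $d\leq9$. The value of $\beta$ needed for validity grows like $2^{1+d/2}/(ed)$.
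\end{abstract}

\section{Introduction}

\cite{BMMP} have proposed a family of Wald-type tests built on the minimum density power divergence estimator (MDPDE) of \cite{BHHJ}. For a normal mean with unknown variance, their statistic is a robust version of the squared $t$ statistic, indexed by a tuning parameter $\beta$. \cite{GMMP} showed that the level influence function of these tests vanishes. They also studied the infinitesimal change of the chi-square inflation factor, a notion that goes back to \cite{Lindsay}. \cite{BGMP} extended the tests to non-homogeneous observations that follow a specified parametric model. These guarantees apply at the model or close to it.

The $t$-test, however, also has a global guarantee. \cite{BS} proved that at two-sided levels up to $0.083$ it is conservative for independent normal observations with a common mean and arbitrary variances. It is therefore conservative for samples from any scale mixture of normals. See \cite{Benjamini} for earlier work and \cite{IM} for applications.

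It is not clear that the robust test shares this property. Its standard error is computed under the normal model, so it counts all $n$ observations, including those that the estimator has discarded. This makes the test liberal. But the discarded observations also enlarge the estimate of scale, which makes it conservative. We know of no result that decides between the two effects. Recent work on a common mean with unknown variances, such as \cite{HSS} and the references there, concerns rates of estimation.

In this paper we find the limit of the largest rejection probability, where the maximum is taken over all variance patterns at each sample size. In one dimension the test is valid exactly when $\beta\geq0.5729\ldots$. A nominal 5\% test has limiting size about 25\% at $\beta=0.1$, about 13\% at $\beta=0.2$, and exactly 5\% at $\beta=0.6$. The results replace the infinitesimal analysis of the inflation factor by its exact global maximum over this class of distributions. They also show that the guarantee deteriorates quickly with the dimension.

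Section \ref{sec:notation} fixes the notation. Section \ref{sec:size} gives the limiting size and a criterion for validity, and Section \ref{sec:threshold} evaluates them. The consequences for choosing $\beta$ are discussed in Section \ref{sec:choice}, and Section \ref{sec:conclusion} states what remains open. All proofs are collected in the Appendix.

\section{Notational Set up}\label{sec:notation}

Fix a dimension $d\geq1$ and a tuning parameter $\beta>0$, and put
\[
a=1+\frac d2,\qquad c=\frac{\beta}{(1+\beta)^a},\qquad v=\frac{(1+\beta)^{2a}}{(1+2\beta)^a}.
\]
Given $X_1,\ldots,X_n\in\mathbb R^d$, the MDPDE minimizes $\int f^{1+\beta}-(1+1/\beta)n^{-1}\sum_if^\beta(X_i)$ over the model densities $f$. For the $N_d(\mu,\Sigma)$ model this means that $(\widehat\mu_\beta,\widehat\Sigma_\beta)$ maximizes
\begin{equation}\label{obj}
(\det\Sigma)^{-\beta/2}\left[\frac1n\sum_{i=1}^n\exp\left\{-\frac\beta2(X_i-\mu)^T\Sigma^{-1}(X_i-\mu)\right\}-c\right]
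\end{equation}
over all $\mu$ and all positive definite $\Sigma$. Any measurable choice of a global maximizer is allowed. The Wald-type statistic for $H_0:\mu=\mu_0$ is
\begin{equation}\label{W}
W_n=\frac nv\,(\widehat\mu_\beta-\mu_0)^T\widehat\Sigma_\beta^{-1}(\widehat\mu_\beta-\mu_0),
\end{equation}
and the test rejects when $W_n$ exceeds the upper $\alpha$ point $\chi^2_{d,\alpha}$. For $d=1$ this is the test in Section 4.1 of \cite{BMMP}.

We study it when the null hypothesis is true but the scales differ:
\begin{equation}\label{model}
X_i\sim N_d(\mu_0,s_i\Sigma_0)\ \text{independently},\qquad \boldsymbol s=(s_1,\ldots,s_n)\in(0,\infty)^n,
\end{equation}
with $\Sigma_0$ positive definite. No bound is placed on the ratios $s_i/s_{i'}$.

\begin{definition}
The tuning parameter $\beta$ is \emph{valid} in dimension $d$ if
\[
\limsup_{n\to\infty}\ \sup_{\boldsymbol s}P_{\boldsymbol s}(W_n>\chi^2_{d,\alpha})\leq\alpha\qquad\text{for all }\alpha\in(0,1).
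\]
The set of valid $\beta>0$ is denoted by $\cB_d$.
\end{definition}

The answer is expressed through three functions,
\begin{equation}\label{jkh}
j(s)=\left(\frac{1+\beta}{1+\beta s}\right)^a,\quad
k(s)=s\left(\frac{1+2\beta}{1+2\beta s}\right)^a,\quad
h(s)=\frac{1-(1-\beta)s}{\beta}\,j(s).
\end{equation}
They are continuous on $[0,\infty]$, equal one at $s=1$, and vanish at $s=\infty$. Logarithmic differentiation shows that $h$ is strictly decreasing on the interval where it is positive.

For a probability measure $H$ on $[0,\infty]$, define
\[
M_H(t)=t^{d\beta/2}\left\{\int(1+\beta ts)^{-d/2}\,dH(s)-c\right\},\qquad t>0.
\]
When $\Sigma_0=I$ and $H$ is the empirical distribution of the $s_i$, this is the expectation of (\ref{obj}) at $\mu=\mu_0$ and $\Sigma=t^{-1}I$. Its derivative is
\begin{equation}\label{Mprime}
M_H'(t)=\frac{cd\beta}{2}\,t^{d\beta/2-1}\left\{\int h(ts)\,dH(s)-1\right\}.
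\end{equation}

\section{The Asymptotic Size}\label{sec:size}

We measure each variance in units of the fitted variance. This leads to the following definition.

\begin{definition}
Let $\cH$ be the set of probability measures $H$ on $[0,\infty]$ for which $t=1$ is a global maximizer of $M_H$. The inflation factor of $H$ and the maximal inflation factor are
\[
\lambda(H)=\frac{\int k\,dH}{\left(\int j\,dH\right)^2},\qquad \Lambda_d(\beta)=\max_{H\in\cH}\lambda(H).
\]
\end{definition}

By (\ref{Mprime}), every $H\in\cH$ satisfies $\int h\,dH=1$, and hence $\int j\,dH>0$. The set $\cH$ is weakly compact and $\lambda$ is continuous on it, so the maximum exists. The point mass $\delta_1$ belongs to $\cH$, so $\Lambda_d(\beta)\geq1$.

\begin{theorem}\label{th:size}
Under (\ref{model}) the MDPDE exists almost surely when $n>d/c$. For every $u>0$,
\[
\lim_{n\to\infty}\ \sup_{\boldsymbol s\in(0,\infty)^n}P_{\boldsymbol s}(W_n>u)=P\left(\Lambda_d(\beta)\,\chi^2_d>u\right).
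\]
In particular, $\beta\in\cB_d$ if and only if $\Lambda_d(\beta)=1$.
\end{theorem}

\begin{proof}
Given in the Appendix.
\end{proof}

The usual limit theory for M-estimators does not give this result. Along a general sequence of variance patterns the fitted scale may degenerate, or it may choose at random between several competing maxima. The proof shows that neither event increases the size.

Validity can be decided by an inequality in one variable. Put
\begin{equation}\label{Q}
Q_d(\beta)=8\beta^3+(6-d)\beta^2-2\beta-2,\qquad r=\frac{Q_d(\beta)}{(1+2\beta)(2+d\beta^2)}.
\end{equation}
By Descartes' rule of signs, $Q_d$ has exactly one positive root, which we call $\beta_d$.

\begin{theorem}\label{th:criterion}
We have $\beta\in\cB_d$ if and only if
\[
L(s):=k(s)-2j(s)+(1+r)h(s)-r\leq0\qquad\text{for all }s\in[0,\infty].
\]
In particular, $\cB_d\subset[\beta_d,\infty)$.
\end{theorem}

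\begin{proof}
Given in the Appendix.
\end{proof}

\begin{remark}
The upper bound in Theorem \ref{th:size} is uniform. By conditioning, it therefore holds when the $s_i$ are random and arbitrarily dependent, provided that (\ref{model}) holds given $\boldsymbol s$. This covers random samples from the Student, Cauchy, Laplace and scale-contaminated normal distributions. Conversely, if $\beta\notin\cB_d$, the proof of Theorem \ref{th:criterion} gives a fixed finite scale mixture of normals under which the test is asymptotically liberal. Thus $\cB_d$ is also the set of $\beta$ for which the test is asymptotically valid under each fixed normal scale mixture.
\end{remark}

\section{The Threshold for Validity}\label{sec:threshold}

\subsection{Low Dimensions}

For $0\leq s\leq1$ let
\[
F(s)=\frac{k(s)h(s)}{j(s)^2}=\frac{s\{1-(1-\beta)s\}}{\beta}\left\{\frac{(1+2\beta)(1+\beta s)}{(1+\beta)(1+2\beta s)}\right\}^a .
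\]

\begin{theorem}\label{th:low}
\begin{enumerate}
\item[i)] If $d\leq6$, or if $\beta\leq3/4$, then
\begin{equation}\label{formula}
\Lambda_d(\beta)=\max_{0\leq s\leq1}F(s).
\end{equation}
If $s$ attains this maximum, then $H_s=h(s)^{-1}\delta_s+\{1-h(s)^{-1}\}\delta_\infty$ maximizes $\lambda$ over $\cH$.
\item[ii)] If $d\leq6$, then $\cB_d=[\beta_d,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given in the Appendix.
\end{proof}

To three decimals, $\beta_1,\ldots,\beta_6$ are $0.573$, $0.603$, $0.636$, $0.673$, $0.715$ and $0.761$. In the cases covered by (\ref{formula}), no pattern of variances is worse than two groups, one of them far more dispersed than the other.

\begin{remark}
As $\beta\downarrow0$, $\beta F(s)$ converges uniformly to $s(1-s)$. Hence $\Lambda_d(\beta)\sim1/(4\beta)$, and the limiting size tends to one. At $\beta=0$ and $d=1$, on the other hand, $W_n$ is $n/(n-1)$ times the squared $t$ statistic, to which the theorem of \cite{BS} applies. So the values $\beta\geq0$ for which the univariate 5\% test has the correct limiting size form the disconnected set
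\[
\{0\}\cup[0.5729\ldots,\infty).
\]
\end{remark}

\subsection{High Dimensions}

The condition $Q_d(\beta)\geq0$ says that $L(\infty)\leq0$, so it protects against observations with very large variance. From dimension seven onwards this is not enough. In high dimensions the obstruction comes from observations whose variance is small, of order $1/(d\beta)$ relative to the rest.

\begin{theorem}\label{th:high}
Let $d\geq7$.
\begin{enumerate}
\item[i)] The set $\cB_d$ contains all sufficiently large $\beta$, but it does not contain $\beta_d$.
\item[ii)] If $d\leq9$, then $1\in\cB_d$. If $d\geq10$, then $\cB_d\cap(0,1]$ is empty.
\item[iii)] Let $B_d=2^{1+d/2}/(ed)$. For each $\epsilon\in(0,1)$ and all sufficiently large $d$,
\[
[(1+\epsilon)B_d,\infty)\subset\cB_d\subset[(1-\epsilon)B_d,\infty).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Given in the Appendix.
\end{proof}

The choice $\beta=1$ gives the minimum integrated squared error estimator \citep{Scott}. By Theorems \ref{th:low} and \ref{th:high}, its Wald-type test is valid if and only if $d\leq9$.

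\section{On Choosing $\beta$ for Testing}\label{sec:choice}

Table \ref{tab} evaluates (\ref{formula}) for $d=1$. \cite{BMMP} suggested $\beta=0.6$ as a safe default on empirical grounds. Theorem \ref{th:low} shows that this choice is asymptotically conservative under every univariate normal scale mixture, and that it is close to the smallest positive value with this property.

\begin{table}[h]
\caption{Worst-case behavior of the univariate test.}\label{tab}
\begin{center}
\begin{tabular}{lcccccc}
\hline
$\beta$ & 0.1 & 0.2 & 0.3 & 0.4 & 0.5 & 0.6\\ \hline
$\Lambda_1(\beta)$ & 2.934 & 1.689 & 1.285 & 1.101 & 1.018 & 1\\
Size at $\alpha=0.05$ & 0.2526 & 0.1315 & 0.0838 & 0.0618 & 0.0520 & 0.05\\
Mass of $H_s$ at $\infty$ & 0.82 & 0.66 & 0.52 & 0.37 & 0.18 & 0\\
$v\Lambda_1(\beta)$ & 2.97 & 1.76 & 1.40 & 1.25 & 1.21 & 1.26\\ \hline
\end{tabular}
\end{center}
\end{table}

For small $\beta$ the worst case needs many highly dispersed observations. If only 10\% are of this kind, the limiting level at $\beta=0.2$ is about $0.059$.

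By Theorem \ref{th:size}, any $\beta$ can be made safe by using the critical value $\Lambda_d(\beta)\chi^2_{d,\alpha}$, and no smaller constant will do. At the univariate normal model, the resulting confidence interval has asymptotic squared length $v\Lambda_1(\beta)$ times that of the $t$ interval. The last row of the table shows that, once the level is protected, small values of $\beta$ are the least efficient ones.

A conservative test could owe its validity to a very large estimate of scale. The next result rules this out.

\begin{theorem}\label{th:length}
Let $d=1$, write $\widehat\sigma_\beta^2=\widehat\Sigma_\beta$, and let $\bar\sigma_n^2=n^{-1}\sum_i\mathrm{Var}(X_i)$. For every $\beta>0$ and $\epsilon>0$,
\[
\sup_{\boldsymbol s}P_{\boldsymbol s}\left(\widehat\sigma_\beta^2>(1+\epsilon)\bar\sigma_n^2\right)\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
Given in the Appendix.
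\end{proof}

At $\beta=0.6$, therefore, the interval obtained by inverting the test has at least its nominal coverage in the limit, whatever the variances. Its length is asymptotically at most $\sqrt v\approx1.12$ times that of the interval based on the sample mean with known variances.

\section{Concluding Remarks}\label{sec:conclusion}

For the Wald-type test of a normal mean, the tuning parameter decides whether the chi-square critical value remains valid under unequal variances and heavy tails. We have determined the limiting size in every dimension, and the set of valid tuning parameters explicitly for $d\leq6$. For $d\geq7$, Theorem \ref{th:criterion} characterizes this set and Theorem \ref{th:high} locates it asymptotically, but we have not proved that it is a half-line. Our results are limits in $n$ for fixed $\beta$ and $d$. They do not cover small samples, a data-driven $\beta$, or asymmetric contamination.

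\section*{Appendix}

\noindent\textbf{Proof of Theorem \ref{th:size}:}
By affine equivariance we may take $\mu_0=0$ and $\Sigma_0=I$. Consider an arbitrary sequence of vectors $\boldsymbol s$, one for each $n$, and let $H_n$ be the empirical distribution of $s_1,\ldots,s_n$. Let $\Pn$ be the empirical measure of the data, $\Pb=E\Pn$ and $\Gn=\sqrt n(\Pn-\Pb)$. Put
\[
g(z)=e^{-\beta|z|^2/2},\qquad \psi(z)=zg(z),\qquad \dot\psi(z)=(I-\beta zz^T)g(z).
\]
For a function $f$ on $\mathbb R^d$ write $f_{A,b}(x)=f(Ax-b)$ and $f_A=f_{A,0}$. With $A=\Sigma^{-1/2}$ and $b=A\mu$, the criterion and the statistic become
\[
M_n(A,b)=(\det A)^\beta(\Pn g_{A,b}-c),\qquad W_n=n|\hb|^2/v .
\]

\medskip\noindent\emph{Step 1: existence.} Let $n>d/c$. Almost surely, any $d+1$ observations are affinely independent. If $M_n(A,b)>0$, then at least $d+1$ observations satisfy $g(AX_i-b)\geq c-d/n$, and this confines $(A,b)$ to a bounded set. Since $M_n\leq(\det A)^\beta$, the sets $\{M_n\geq\epsilon\}$ with $\epsilon>0$ are compact subsets of the parameter space. Also $M_n(tI,0)>0$ for small $t$. So a maximizer exists, and
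\[
\Delta_n:=\Pn g_{\hA,\hb}-c>0 .
\]

\medskip\noindent\emph{Step 2: uniform empirical bounds.} Call a uniformly bounded class Euclidean if its $L_2(P)$ covering numbers at radius $\epsilon\leq1$ are at most $(C_0/\epsilon)^V$ for every probability measure $P$. By Lemma 22 of \cite{NP}, the class $\{x\mapsto\rho(y^Tx+t):y\in\mathbb R^d,t\in\mathbb R\}$ is Euclidean whenever $\rho$ has bounded variation on $\mathbb R$. Sums and products preserve the property. Hence $\{f_{A,b}\}$ is Euclidean whenever $f$ is a fixed polynomial times $g$, and so is its class of differences.

Let $\cF$ be any such class and $\cF'\subset\cF$. Symmetrization and Dudley's inequality \citep[Sections 2.2 and 2.3]{VW} require only independence, and they give
\[
E\sup_{\cF'}|\Gn f|\leq C_1E\int_0^{\widehat\delta}\sqrt{\log(C_1/\epsilon)}\,d\epsilon,\qquad \widehat\delta^{\,2}=\sup_{\cF'}\Pn f^2 .
\]
Applied to the class of squares, this shows that $E\sup_\cF|\Pn f^2-\Pb f^2|=O(n^{-1/2})$. Consequently
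\begin{equation}\label{emp}
\sup_{\cF}|\Gn f|=O_p(1),\qquad
\lim_{\delta\downarrow0}\limsup_{n\to\infty}E\sup_{f\in\cF,\ \Pb f^2\leq\delta}|\Gn f|=0 .
\end{equation}

\medskip\noindent\emph{Step 3: linearization in $b$.} With $R=(I+\beta sA^2)^{-1}$, Gaussian integration gives
\begin{equation}\label{gauss}
\Pb g_{A,b}=\int(\det R)^{1/2}e^{-\beta b^TRb/2}\,dH_n,\qquad
\Pb\dot\psi_A=\int(\det R)^{1/2}R\,dH_n .
\end{equation}
By (\ref{emp}) and $\Delta_n>0$, we have $\Pb g_{\hA}\geq\Pb g_{\hA,\hb}\geq c-o_p(1)$.

Let $\gamma=c/4$, and let $A$ satisfy $\Pb g_A\geq2\gamma$. The set of $s$ with $(\det R)^{1/2}\geq\gamma$ then has $H_n$-measure at least $\gamma$. On this set $R\succeq\gamma^2I$, because $R\preceq I$. Therefore
\begin{equation}\label{curv}
\Pb\dot\psi_A\succeq\gamma^4I,\qquad \Pb(g_A-g_{A,b})\geq\gamma^2\left(1-e^{-\beta\gamma^2|b|^2/2}\right).
\end{equation}
These bounds apply to $\hA$ with probability tending to one. Since $\Pn(g_{\hA}-g_{\hA,\hb})\leq0$, the second bound and (\ref{emp}) give $\hb=o_p(1)$.

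The second derivatives of $\psi$ are bounded, so the estimating equation for $b$ reads
\[
0=\Pn\psi_{\hA,\hb}=\Pn\psi_{\hA}-(\Pn\dot\psi_{\hA})\hb+O(|\hb|^2).
\]
By symmetry $\Pb\psi_A=0$ for all $A$. Using (\ref{emp}) and (\ref{curv}) we obtain
\begin{equation}\label{lin}
\sqrt n\,\hb=(\Pb\dot\psi_{\hA})^{-1}\Gn\psi_{\hA}+o_p(1)=O_p(1).
\end{equation}
The function $b\mapsto\Pn g_{\hA,b}$ is stationary at $\hb$ and has a bounded Hessian. Hence
\begin{equation}\label{profile}
\Pn g_{\hA,\hb}-\Pn g_{\hA}=O_p(1/n).
\end{equation}

\medskip\noindent\emph{Step 4: degenerate fits.} Differentiating $M_n(t\hA,t\hb)$ at $t=1$ gives
\begin{equation}\label{scale}
\frac1n\sum_i|\hA X_i-\hb|^2\,g(\hA X_i-\hb)=d\,\Delta_n .
\end{equation}
The function $|\psi|^2$ is Lipschitz and is at most $|z|^2g(z)$. Thus $\Pb|\psi_{\hA}|^2\leq d\Delta_n+o_p(1)$. Fix $\epsilon>0$. By (\ref{emp}), (\ref{curv}) and (\ref{lin}), there is $\eta\in(0,1-c)$ such that
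\begin{equation}\label{degenerate}
\limsup_n P(W_n>u,\ \Delta_n\leq2\eta)\leq\epsilon .
\end{equation}

\medskip\noindent\emph{Step 5: reduction to finitely many fits.} Let $\Omega_n=\{\Delta_n>2\eta\}$. Rescaling the data changes neither $W_n$ nor $\Delta_n$. We may therefore multiply the $s_i$ by a common factor so that $\Pb g_I=c+\eta$. Choose $T$ so large that
\[
(1+\beta T^2s)^{-1/2}\leq(1+\beta s)^{-d/2}+\eta/4\qquad\text{for all }s\geq0 .
\]
If the operator norm $\|A\|$ exceeds $T$, then (\ref{gauss}) gives $\Pb g_{A,b}\leq c+5\eta/4$. Moreover $(\det\hA)^\beta\geq M_n(I,0)=\eta+o_p(1)$. So on $\Omega_n$, outside an event of vanishing probability, $\hA$ lies in the compact set of positive definite matrices
\[
\cK=\{A:\ \|A\|\leq T,\ (\det A)^\beta\geq\eta/2\}.
\]

Pass to a subsequence along which $P(W_n>u,\Omega_n)$ converges to its upper limit and $H_n\to H$ weakly on $[0,\infty]$. We may assume that this upper limit is positive. Uniformly on compact sets,
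\[
N_n(A):=EM_n(A,0)\longrightarrow N(A):=(\det A)^\beta\left\{\int(\det R)^{1/2}dH-c\right\}.
\]
We must have $H((0,\infty))>0$. Otherwise $\Pb g_A\to c+\eta$ uniformly on $\cK$, which would force $P(\Omega_n)\to0$.

For each fixed $A$, on the event $\{\hA\in\cK\}$, (\ref{emp}) and (\ref{profile}) give
\begin{equation}\label{argmax}
N(\hA)=M_n(\hA,\hb)+o_p(1)\geq M_n(A,0)+o_p(1)=N(A)+o_p(1).
\end{equation}
The probability of this event stays away from zero. Hence the maximum of $N$ over $\cK$ is its global maximum.

Let $t=(\det A)^{2/d}$ and $0<s<\infty$. By strict convexity of $y\mapsto\log(1+\beta se^y)$, we have $\det(I+\beta sA^2)\geq(1+\beta st)^d$, with equality only for $A=t^{1/2}I$. So every maximizer of $N$ has this form, and $N(t^{1/2}I)=M_H(t)$. The function $M_H$ is real analytic. It is not constant, since $M_H(0+)=0$ and $M_H(1)=\eta$. Thus $N$ has finitely many maximizers in $\cK$, say $A_p=t_p^{1/2}I$ for $p=1,\ldots,m$. The image $H^{(p)}$ of $H$ under $s\mapsto t_ps$ belongs to $\cH$.

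Take disjoint compact neighborhoods $U_p$ of the $A_p$ in $\cK$. By (\ref{argmax}), $P(\Omega_n,\hA\notin\bigcup_pU_p)\to0$, and $\hA=A_p+o_p(1)$ on $\{\hA\in U_p\}$.

\medskip\noindent\emph{Step 6: the choice between fits.} We show that the choice of $p$ is asymptotically independent of the location scores. The expansion of optimal values used here is as in \cite{Shapiro}, and the exclusion of ties is the finite case of an argument in \cite{KP}.

Let $A_{np}$ maximize $N_n$ on $U_p$, so that $A_{np}\to A_p$. Define
\begin{gather*}
\xi_{np}=(\det A_p)^\beta\,\Gn g_{A_p},\qquad
\zeta_{np}=v^{-1/2}(\Pb\dot\psi_{A_p})^{-1}\Gn\psi_{A_p},\\
\omega_{np}=\sqrt n\left\{N_n(A_{np})-\max_lN_n(A_{nl})\right\}.
\end{gather*}
Along a further subsequence $\omega_{np}\to\omega_p\in[-\infty,0]$, with $\max_p\omega_p=0$.

The maps $A\mapsto g_A,\psi_A,\dot\psi_A$ are continuous in the supremum norm. Hence on $\{\hA\in U_p\}$, (\ref{emp}) and (\ref{profile}) give, for each $l$,
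\begin{align*}
\sqrt nN_n(A_{nl})+\xi_{nl}+o_p(1)&=\sqrt nM_n(A_{nl},0)\leq\sqrt nM_n(\hA,\hb)\\
&\leq\sqrt nN_n(A_{np})+\xi_{np}+o_p(1).
\end{align*}
Together with (\ref{lin}), this shows that on the same event
\begin{equation}\label{select}
\xi_{np}+\omega_{np}\geq\max_l(\xi_{nl}+\omega_{nl})-o_p(1),\qquad W_n=|\zeta_{np}|^2+o_p(1).
\end{equation}

The covariances of the $\Gn g_{A_p}$ and $\Gn\psi_{A_p}$ are integrals, against $H_n$, of continuous functions on $[0,\infty]$. By the Lindeberg theorem, $(\xi_{np},\zeta_{np})_p$ converges to a centered Gaussian vector $(\xi_p,\zeta_p)_p$. This vector has three properties. Let $Z\sim N_d(0,I)$.

First, $(\xi_p)_p$ is independent of $(\zeta_p)_p$, because $g$ is even and $\psi$ is odd. Second, $\zeta_p\sim N_d(0,\lambda(H^{(p)})I)$. This follows from (\ref{gauss}) and
\[
E\,\psi(\sqrt sZ)\psi(\sqrt sZ)^T=s(1+2\beta s)^{-a}I .
\]
Third, for $p\neq l$,
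\[
\mathrm{Var}(\xi_p-\xi_l)=\int_{(0,\infty)}\mathrm{Var}\left\{t_p^{d\beta/2}g(\sqrt{t_ps}\,Z)-t_l^{d\beta/2}g(\sqrt{t_ls}\,Z)\right\}dH(s)>0 .
\]

By the third property, the probabilities $\pi_p=P\{\xi_p+\omega_p\geq\max_l(\xi_l+\omega_l)\}$ sum to one. By (\ref{select}), the portmanteau theorem and the first two properties,
\[
\lim_nP(W_n>u,\Omega_n)\leq\sum_p\pi_p\,P\left(\lambda(H^{(p)})\chi^2_d\geq u\right)\leq P\left(\Lambda_d(\beta)\chi^2_d>u\right).
\]
Add (\ref{degenerate}) and let $\epsilon\downarrow0$. Since the sequence of vectors $\boldsymbol s$ was arbitrary, the upper bound follows.

\medskip\noindent\emph{Step 7: the lower bound.} Let $H\in\cH$ and $H'=(1-\epsilon)H+\epsilon\delta_1$, where $0<\epsilon<1$. By (\ref{Mprime}), $M_{\delta_1}$ has a unique maximum at $t=1$, and this maximum is positive. Since $M_H(1)\geq M_H(0+)=0$, the same is true of $M_{H'}=(1-\epsilon)M_H+\epsilon M_{\delta_1}$.

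We have $H(\{0\})\leq c$, because otherwise $M_H$ is unbounded above. So $H'(\{0\})<c$, and $\int(1+\beta T^2s)^{-1/2}dH'<c$ for some $T$.

Choose vectors $\boldsymbol s\in(0,\infty)^n$ with $H_n\to H'$. Since $\Pb g_{\hA}\geq c-o_p(1)$, we have $\|\hA\|\leq T$ with probability tending to one. Also $(\det\hA)^\beta\geq M_{H'}(1)+o_p(1)$. The argument of Step 5 now gives $\hA\to I$ in probability. By (\ref{emp}) and (\ref{lin}), $W_n$ converges in law to $\lambda(H')\chi^2_d$. Let $\epsilon\downarrow0$ and maximize over $H$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:criterion}:}
Sufficiency uses the majorant method for moment problems \citep{Kemperman}. Suppose that $L\leq0$. Let $H\in\cH$ and $J=\int j\,dH$. Since $\int h\,dH=1$, integrating $L$ gives
\[
\int k\,dH\leq2J-1\leq J^2 .
\]
Hence $\Lambda_d(\beta)=1$.

For necessity, direct differentiation gives
\[
k'(1)-2j'(1)=1+\frac{(d+2)\beta^2}{(1+\beta)(1+2\beta)},\qquad h'(1)=-\frac{2+d\beta^2}{2\beta(1+\beta)} .
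\]
By (\ref{Q}), $k'(1)-2j'(1)=-(1+r)h'(1)$. In particular $L(1)=L'(1)=0$.

Suppose that $L(s)>0$ for some $s$. By continuity we may take $0<s<\infty$. Let $G_\epsilon=(1-\epsilon)\delta_1+\epsilon\delta_s$. There is $T$ such that $M_{G_\epsilon}<0$ on $(T,\infty)$ for all $\epsilon$, and $M_{G_\epsilon}\to M_{\delta_1}$ uniformly on $(0,T]$ as $\epsilon\downarrow0$. So $M_{G_\epsilon}$ has a global maximizer $t_\epsilon\to1$. By (\ref{Mprime}), $(1-\epsilon)h(t_\epsilon)+\epsilon h(t_\epsilon s)=1$, and hence
\[
h'(1)(t_\epsilon-1)=\epsilon\{1-h(s)\}+o(\epsilon).
\]
The measure $H=(1-\epsilon)\delta_{t_\epsilon}+\epsilon\delta_{t_\epsilon s}$ belongs to $\cH$, and
\begin{align*}
\lambda(H)&=1+\epsilon\{k(s)-2j(s)+1\}+\{k'(1)-2j'(1)\}(t_\epsilon-1)+o(\epsilon)\\
&=1+\epsilon L(s)+o(\epsilon).
\end{align*}
This exceeds one for small $\epsilon$, so $\beta\notin\cB_d$. The last assertion of the theorem follows from $L(\infty)=-r$.

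Finally, form $H'$ from this $H$ as in Step 7, with $\lambda(H')>1$. It has at most three atoms, all in $(0,\infty)$. If the $s_i$ are drawn independently from $H'$, then $H_n\to H'$ almost surely, so Step 7 applies conditionally. This is the fixed mixture mentioned in Section \ref{sec:size}. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:low}:}
Put
\[
\phi(x)=x\left(\frac{1+x}{1+2x}\right)^a,\qquad \ell(s)=\frac{1-(1-\beta)s}{\beta},\qquad q(x)=\frac{(a-3)x-2}{(1+2x)^{a+2}} .
\]
Then $k(s)/j(s)=\phi(\beta s)/\phi(\beta)$, $h=j\ell$ and $F(s)=\ell(s)\phi(\beta s)/\phi(\beta)$. Differentiation gives
\begin{equation}\label{phi}
\begin{split}
\phi'(x)&=\left(\frac{1+x}{1+2x}\right)^a\left\{1-\frac{ax}{(1+x)(1+2x)}\right\},\\
\phi''(x)&=a(1+x)^{a-2}q(x).
\end{split}
\end{equation}

\medskip\noindent\emph{Step 1: a concave majorant.} If $d\leq4$, then $\phi$ is concave, and we set $\bar\phi=\phi$ and $x_0=\infty$.

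If $d\geq5$, then $\phi'$ decreases from $1$ on $[0,2/(a-3)]$ and afterwards increases to $2^{-a}$. So there is a unique $x_0$ with $\phi'(x_0)=2^{-a}$, and $x_0<2/(a-3)$. The maximum
\[
\kappa=\max_{x\geq0}\{2^a\phi(x)-x\}
\]
is attained at $x_0$, and letting $x\to\infty$ shows that $\kappa\geq a/2$. Let $\bar\phi$ equal $\phi$ on $[0,x_0]$ and $2^{-a}(x+\kappa)$ beyond $x_0$. Then $\bar\phi$ is concave and $\bar\phi\geq\phi$.

\medskip\noindent\emph{Step 2: reduction to one variable.} For $0<s\leq1$ we have $h(s)\geq1$, so $H_s$ is a probability measure. By (\ref{Mprime}) and the monotonicity of $h$, it belongs to $\cH$. Since $\lambda(H_s)=F(s)$, we get $\Lambda_d(\beta)\geq\max F\geq F(1)=1$.

Conversely, let $H\in\cH$ and $J=\int j\,dH$. Define the probability measure $d\nu=j\,dH/J$ on $[0,\infty)$. Its mean $\bar s$ is finite, because $sj(s)$ is bounded. As $\ell$ is affine, the equation $\int h\,dH=1$ becomes $J\ell(\bar s)=1$. As $1/j$ is convex,
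\[
1\geq H([0,\infty))=J\int\frac{d\nu}{j}\geq\frac{J}{j(\bar s)} .
\]
Thus $h(\bar s)=j(\bar s)/J\geq1$, so $\bar s\leq1$. By Jensen's inequality,
\begin{equation}\label{jensen}
\lambda(H)=\frac{\ell(\bar s)}{\phi(\beta)}\int\phi(\beta s)\,d\nu(s)\leq\max_{0\leq s\leq1}\frac{\ell(s)\bar\phi(\beta s)}{\phi(\beta)} .
\end{equation}

If $\beta\leq x_0$, the right side is $\max F$, which proves (\ref{formula}). In this case $F$ is a product of positive concave functions on $(0,1]$, so it is log-concave. Its maximum therefore equals one if and only if
\[
F'(1)=\frac{Q_d(\beta)}{2\beta(1+\beta)(1+2\beta)}\geq0 .
\]
This proves the theorem for $d\leq4$. It also covers $d=5,6$ with $\beta\leq1$, because there $2^a\phi'(1)=(4/3)^a(1-a/6)>1$ and so $x_0>1$. Likewise it covers $d=7$ with $\beta\leq3/4$, because $2^a\phi'(3/4)=(7/5)^{9/2}(8/35)>1$.

Now let $d\geq8$ and $\beta\leq3/4$. Taking $x=1/2$ gives $\kappa\geq\{(3/2)^5-1\}/2>3$. For $x=\beta s\geq x_0$, the function maximized in (\ref{jensen}) is a positive multiple of $(x+\kappa)\{\beta-(1-\beta)x\}$. The derivative of this product is $\beta-(1-\beta)(2x+\kappa)<0$. So the maximum occurs where $\bar\phi=\phi$, and (\ref{formula}) holds again.

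It remains to show that $\Lambda_d(\beta)=1$ for $d=5,6$ and $\beta\geq1$.

\medskip\noindent\emph{Step 3: two sufficient conditions.} Let $d\geq5$ and $r\geq0$. Put $w(x)=(1+x)^a$ and $C=r\beta(1+2\beta)^{-a}$. For a function $f$ write
\[
R_f(x)=f(x)-f(\beta)-f'(\beta)(x-\beta)=\int_x^\beta(t-x)f''(t)\,dt .
\]
The function $\phi(\beta)L(s)/j(s)$ differs from $(\phi-Cw)(\beta s)$ by an affine function of $s$, and it has a double zero at $s=1$. It therefore equals $D(\beta s)$, where $D=R_\phi-CR_w$. By Theorem \ref{th:criterion},
\begin{equation}\label{D}
\beta\in\cB_d\quad\Longleftrightarrow\quad D\leq0\ \text{on }[0,\infty).
\end{equation}
We have $D(\beta)=D'(\beta)=0$ and $D''(x)=a(1+x)^{a-2}\{q(x)-(a-1)C\}$. The function $q$ increases up to $x_*=5/(d-4)$ and then decreases. Hence $D$ is concave, and $\beta$ is valid, if
\begin{equation}\label{S1}
(a-1)C\geq q(x_*)=\frac12\left(\frac{d-4}{d+6}\right)^{a+2}.
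\end{equation}
We claim that $\beta$ is also valid if
\begin{equation}\label{S2}
\beta\geq x_*,\qquad r(1+2\beta)^2\geq1,\qquad r\beta\left\{\frac{a(\beta-x_*)}{1+\beta}-1\right\}\geq\kappa-\frac a2 .
\end{equation}

The second condition gives $q(\beta)\leq(a-1)C$. So there is $x_1\in[x_*,\beta]$ such that $D$ is convex on $[x_*,x_1]$ and concave on $[x_1,\infty)$. On the latter interval $D\leq0$. It is therefore enough to prove $D\leq0$ on $[0,x_*]$. For $x$ in this interval, since $\phi''\geq0$ on $[\beta,\infty)$,
\[
R_\phi(x)\leq\int_x^\infty(t-x)\phi''(t)\,dt=\phi(x)-2^{-a}\left(x+\frac a2\right)\leq2^{-a}\left(\kappa-\frac a2\right).
\]
On the other hand,
\[
R_w(x)\geq(1+\beta)^a\left\{\frac{a(\beta-x_*)}{1+\beta}-1\right\},\qquad C(1+\beta)^a\geq2^{-a}r\beta .
\]
The third condition in (\ref{S2}) now gives $D(x)\leq0$, which proves the claim.

\medskip\noindent\emph{Step 4: $d=5,6$ and $\beta\geq1$.} Here $r\geq1/6$. For $d=6$ this is the inequality $18\beta^3-3\beta^2-8\beta-7\geq0$, and $r$ is larger for $d=5$.

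If $\beta\leq12$, then
\[
(a-1)C\geq\frac52\cdot\frac16\cdot\frac{12}{25^4}=\frac1{78125}>\frac1{2\cdot6^6}\geq q(x_*),
\]
so (\ref{S1}) holds.

If $\beta\geq12$, the first two conditions of (\ref{S2}) are clear. Since $x_*\leq5$, the left side of the third is at least $2(49/26-1)>1$. Writing $y=1/(1+2x)$ and using $a\leq4$, we have
\[
2^a\phi(x)-x\leq\frac{1-y}{2y}\{(1+y)^4-1\}\leq2+y(1-y)\leq\frac94 .
\]
Hence $\kappa-a/2\leq1/2$, and (\ref{S2}) holds. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:high}:}
We keep the notation of the previous proof.

i) As $\beta\to\infty$ we have $r\to4/d$, so (\ref{S2}) eventually holds.

At $\beta=\beta_d$ we have $C=0$. Letting $x\to\infty$ in (\ref{D}) shows that validity would require $2^a\phi'(\beta)\geq1$. Since $Q_d(\beta)=0$, (\ref{phi}) gives
\[
2^a\phi'(\beta)=\left(\frac{2+2\beta}{1+2\beta}\right)^a\frac{1-\beta}{\beta}.
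\]
Now $Q_d(1)=10-d$. So for $d\geq10$ we have $\beta_d\geq1$, and the right side is not positive.

For $d=7,8,9$, the polynomial $Q_d$ is negative at $0.811$, $0.86$ and $0.9$ respectively, so $\beta_d$ lies between that number and $1$. The right side is decreasing on $(0,1)$, and at the three points it is below $0.998$, $0.78$ and $0.60$ respectively. Hence $\beta_d\notin\cB_d$ in every case.

ii) For $d\geq10$ the assertion follows from $\beta_d\geq1$, Theorem \ref{th:criterion} and part i). For $d=7,8,9$ and $\beta=1$, we have $(d-4)/(d+6)\leq1/3$, and so
\[
(a-1)C=\frac{d(10-d)}{6(d+2)}\,3^{-a}\geq\frac{3^{-a}}{18}\geq q(x_*).
\]
Thus (\ref{S1}) holds.

iii) Let $d\to\infty$. Since $\phi(x)\leq x\exp\{-ax/(1+2x)\}\leq(1+2x)/(ea)$ and $x_0\to0$,
\[
\kappa\leq2^a\phi(x_0)\leq2B_d\{1+o(1)\}.
\]
Uniformly in $\beta\geq B_d$ we have $r=(4/d)\{1+o(1)\}$. So the first two conditions of (\ref{S2}) hold for large $d$, and the left side of the third is $2\beta\{1+o(1)\}$. This proves the first inclusion.

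For the second inclusion let $\beta\in\cB_d$. Then $Q_d(\beta)\geq0$, so $\beta\geq(d-6)/8$. Hence
\[
Y:=\left(\frac{2+2\beta}{1+2\beta}\right)^a\leq e^{a/(1+2\beta)}
\]
is bounded by an absolute constant. Take $x=1/a$, which is below $\beta$ for large $d$. By (\ref{phi}),
\[
2^a\{\phi(\beta)+\phi'(\beta)(x-\beta)\}\leq Y\left(\frac a2+x\right)\leq Ya .
\]
Also
\[
R_w(x)\leq\int_{-1}^\beta(1+t)w''(t)\,dt=(a-1)(1+\beta)^a ,
\]
and $r\leq4/d=2/(a-1)$ by (\ref{Q}). Thus $2^aCR_w(x)\leq2Y\beta$. The inequality $D(x)\leq0$ now yields
\[
Y(a+2\beta)\geq2^a\phi(1/a)=2B_d\{1+o(1)\}.
\]
Since $Y$ is bounded, $\beta$ is at least a fixed positive multiple of $B_d$ for large $d$. It follows that $Y=1+o(1)$ uniformly over $\beta\in\cB_d$. The same inequality then gives $\beta\geq B_d\{1-o(1)\}$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:length}:}
We first show that
\begin{equation}\label{tangent}
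h(s)\geq1+h'(1)(s-1)\qquad\text{for all }s\geq0 .
\end{equation}
For $d=1$, $h''(s)$ has the sign of $4+\beta-\beta(1-\beta)s$. If $\beta\geq1$, then $h$ is convex and (\ref{tangent}) is immediate. If $\beta<1$, then $h$ is convex on some interval $[0,s_*]$ with $s_*>1$, and (\ref{tangent}) holds there. On $[s_*,\infty)$ the difference of the two sides is concave, is nonnegative at $s_*$, and tends to infinity. So it is nonnegative there too.

Now take $\mu_0=0$, $\Sigma_0=1$ and any sequence of vectors $\boldsymbol s$, so that $\hA=1/\widehat\sigma_\beta$. Let $f(z)=(1-z^2)g(z)$. Equation (\ref{scale}) says that $\Pn f_{\hA,\hb}=c$. Since $f$ is Lipschitz and $\hb=o_p(1)$, (\ref{emp}) gives $\Pb f_{\hA}=c+o_p(1)$. Gaussian integration shows that $\Pb f_A=c\int h(A^2s)\,dH_n(s)$. Therefore, by (\ref{tangent}),
\[
1+o_p(1)=\int h(s/\widehat\sigma_\beta^2)\,dH_n(s)\geq1+h'(1)\left(\frac{\bar\sigma_n^2}{\widehat\sigma_\beta^2}-1\right).
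\]
As $h'(1)<0$, we conclude that $\bar\sigma_n^2/\widehat\sigma_\beta^2\geq1-o_p(1)$. The sequence was arbitrary, so the convergence is uniform in $\boldsymbol s$. \hfill$\Box$

\end{document}
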